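\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[sf,bf]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B_0}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\T}{\top}
\newcommand{\eqd}{\overset{d}{=}}

\title{\sffamily\bfseries Generic Identifiability in Unlinked Linear Regression\\ without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{unlinked linear regression} (ULR), the regression vector has to be recovered from the separate distributions of the covariates and the response. We determine when this is possible, up to finitely many choices, for almost every regression vector. We assume that the covariates are independent and non-degenerate, and that neither their characteristic functions nor that of the known noise vanish on an interval. No moments are required. The necessary and sufficient condition is that, for any $k$ covariates and any choice of their signs, the dilates of their log-characteristic functions span at least $k$ dimensions. If they always span at least $k+\min\{k,2\}$ dimensions, then almost every regression vector is unique up to the symmetries of the covariate distribution. We show that a conjecture of Balabdaoui, Slawski and Steffani is false as stated. We then decide its almost-everywhere version when each non-Gaussian covariate has an infinite-dimensional span, as it does if it has all moments or an atom. For dependent covariates that are linear mixtures of independent sources with infinite-dimensional span, we obtain generic identifiability up to a finite group.
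\end{abstract}

\section{Introduction}

Regression analysis ordinarily starts from pairs of covariates and responses. When the two are recorded in separate files that cannot be linked, the data reveal only the distribution of the covariate vector $X=(X_1,\ldots,X_d)^\T$ and that of the response $Y$. Unlinked linear regression \cite{AB} connects them through the model
\begin{equation}\label{ULR}
Y\eqd\beta_0^\T X+\epsilon,
\end{equation}
where the noise $\epsilon$ is independent of $X$ and has a known distribution. Whether \eqref{ULR} determines $\beta_0$ depends on the law of $X$. It does not for a standard Gaussian vector, since every rotation of $\beta_0$ fits equally well. Asymptotic normality of estimators has therefore been proved either by assuming identifiability \cite{AB} or by adding a linked sample \cite{BC}.

Balabdaoui, Slawski and Steffani \cite{BSS} studied the identifiability question itself. They related the i.i.d.\ case to theorems of Marcinkiewicz and Linnik. For non-identical components they treated scale families, Gamma variables together with one Gaussian variable, and the case $d=2$ with fourth moments. They also observed that Independent Component Analysis (ICA) supplies a general theorem when there are at least two responses, and that no counterpart was available for one response. They conjectured the following. Let $X$ have independent components of unit variance, at most one of them Gaussian, and suppose that no proper sub-vector of $X$ can reproduce the law of $\beta_0^\T X$. Then $\beta_0$ is determined up to permutations and signs.

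In this paper we develop a theory for one response that needs no moments and no parametric form. The standing assumptions are that the components are independent and non-degenerate and that their characteristic functions vanish on no interval. The relevant quantity is the \emph{rank} of a set of covariates, which is the dimension spanned by the dilates of their log-characteristic functions. Gaussian and other stable laws have rank one or two, while most laws used in practice have infinite rank.

Our main result, Theorem~\ref{thm:rank}, says that almost every $\beta_0$ is determined up to finitely many choices if and only if every set of $k$ covariates, with any signs, has rank at least $k$. If these ranks are at least $k+\min\{k,2\}$, then for almost every $\beta_0$ the only ambiguity comes from symmetries of $X$. The proof rests on Theorem~\ref{thm:match}, a one-response counterpart of the ICA theorem that holds outside countably many hyperplanes. Theorem~\ref{thm:conj} decides the almost-everywhere version of the conjecture when the non-Gaussian components have infinite rank. Examples show that neither of these two restrictions can be dropped. Theorem~\ref{thm:factor} treats dependent covariates generated by latent sources of infinite rank. All proofs are in the appendix.

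\section{Problem Statement}\label{sec:problem}

Write $\Phi_U$ for the characteristic function of $U$, and $\Phi_j=\Phi_{X_j}$. We say that a real random variable $U$ satisfies condition (N) if
\begin{equation}\tag{N}
\Phi_U\text{ does not vanish identically on any nonempty open interval.}
\end{equation}
This holds for infinitely divisible laws. By analyticity, it also holds whenever $\mathbb E e^{aU}<\infty$ for some $a\neq0$, and hence for every variable that is bounded on one side.

We assume throughout that $\epsilon$ satisfies (N). Then $\Phi_\epsilon$ can be cancelled \cite[Lemma 1]{BSS}, and the vectors compatible with \eqref{ULR} form the set
\[
\B=\{\beta\in\R^d:\ \beta^\T X\eqd\beta_0^\T X\}.
\]
As in \cite{BSS}, identifiability is \emph{weak} if $\B$ is finite and \emph{strong} if $\B=\{\beta_0\}$. We call $\beta_0$ \emph{minimal} if no element of $\B$ has a zero entry. Let
\[
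\cG_X=\{G\in\mathrm{GL}_d(\R):\ GX\eqd X\}
\]
be the symmetry group of $X$. The set $\B$ always contains $G^\T\beta_0$ for $G\in\cG_X$, so the best possible conclusion is
\begin{equation}\label{orbit}
\B=\{G^\T\beta_0:\ G\in\cG_X\}.
\end{equation}
``Almost every'' (a.e.) refers to Lebesgue measure and restricts only $\beta_0$. The competing vector $\beta$ is always arbitrary.

If $\Phi_j$ has no real zero, let $\psi_j$ be its continuous logarithm with $\psi_j(0)=0$. For $S\subseteq\{1,\ldots,d\}$ and $s\in\{-1,1\}^d$, define
\begin{equation}\label{rank}
r_s(S)=\dim\operatorname{span}_{\R}\{t\mapsto\psi_j(as_jt):\ j\in S,\ a>0\}.
\end{equation}
We put $r_s(S)=\infty$ if some $\Phi_j$ with $j\in S$ has a real zero. The number $r_s(\{j\})$ does not depend on $s$ and is called the \emph{rank} of $X_j$.

Let $\cE$ be the real vector space of functions $\ell:\R\to\C$ such that $\ell(0)=0$, $\ell(-t)=\overline{\ell(t)}$, and
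\[
\ell(t)=\sum_{k=1}^n p_k(\log t)\,t^{z_k},\qquad t>0,
\]
for some complex polynomials $p_k$ and exponents with $\operatorname{Re}z_k>0$. As recalled in the appendix, $U$ has finite rank exactly when $\Phi_U=e^\ell$ with $\ell\in\cE$. A non-degenerate stable law has rank one if it is strictly stable and rank two otherwise. In particular, $\mathcal N(\mu,\sigma^2)$ has rank one if $\mu=0$ and rank two if $\mu\ne0$.

\begin{lemma}\label{lem:inf}
A non-degenerate random variable $U$ has infinite rank in each of the following cases:
\begin{itemize}
\item[(i)] $U$ has moments of all orders and is not Gaussian;
\item[(ii)] $|\Phi_U(t)|\ge t^{-K}$ for some $K$ and all large $t$;
\item[(iii)] $U$ has an atom;
\item[(iv)] $U$ has a Student distribution with $\nu\neq1$ degrees of freedom.
\end{itemize}
\end{lemma}

\section{The i.i.d.\ case}\label{sec:iid}

For i.i.d.\ variables, the identity
\begin{equation}\label{forms}
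\sum_{j=1}^d a_jX_j\eqd\sum_{j=1}^d b_jX_j
\end{equation}
is a classical subject \cite{KLR,GO}. Marcinkiewicz \cite{Mar} proved that, for a non-Gaussian law with all moments, it forces $(|b_j|)$ to be a permutation of $(|a_j|)$. Linnik \cite{Lin} dispensed with moments and determined the pairs $(a,b)$ for which \eqref{forms} characterizes the Gaussian law. He needed a condition on the largest coefficients, and Zinger \cite{Zin} treated the complementary case. Functions in $\cE$ already play a central role in Linnik's analysis.

These moment-free results fix both $a$ and $b$ and ask for the law. In ULR, the law and $a$ are fixed, and all vectors $b$ have to be examined at once. The next theorem recovers Marcinkiewicz's conclusion in this setting for generic $a$.

\begin{theorem}\label{thm:iid}
Let $X_1,X_2,\ldots$ be i.i.d.\ and non-degenerate, satisfy (N), and have rank $r$.
\begin{itemize}
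\item[(a)] If $r=\infty$, there is a countable set $\Gamma$, depending only on the common law, with the following property for every $d$. If $a\in\R^d$ has nonzero entries and $a_j/a_k\notin\Gamma$ for $j\ne k$, then \eqref{forms} implies that $(|b_j|)$ is a permutation of $(|a_j|)$.
\item[(b)] If $r<\infty$, this implication holds for a.e.\ $a\in\R^d$ when $2\le d\le r-2$. It fails for a.e.\ $a\in(0,\infty)^d$ when $d>r$.
\end{itemize}
\end{theorem}

\noindent Thus, under (N), Marcinkiewicz's conclusion holds for almost all coefficients in every dimension if and only if the common law has infinite rank.

\section{The non-i.i.d.\ case}\label{sec:main}

\subsection{Matching the components}

Write $U\approx V$ if $\Phi_U=\Phi_Ve^\ell$ for some $\ell\in\cE$. This is an equivalence relation. It is preserved when both sides are multiplied by the same constant, and it ignores independent summands of finite rank.

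Let $I$ be the set of indices $j$ for which $X_j$ has infinite rank. A \emph{matching} is a permutation $\pi$ of $I$, together with nonzero numbers $(c_k)_{k\in I}$, such that $X_k\approx c_kX_{\pi(k)}$ for all $k\in I$.

\begin{theorem}\label{thm:match}
Let $X_1,\ldots,X_d$ be independent and satisfy (N). There are only finitely many matchings. Moreover, there is a countable multiplicative group $\Gamma\subset\R\setminus\{0\}$, depending only on the set of laws of the components, for which the following holds. Suppose that
\begin{equation}\label{nonres}
\beta_{0k}\neq0\quad(k\in I),\qquad \beta_{0j}/\beta_{0k}\notin\Gamma\quad(j,k\in I,\ j\ne k).
\end{equation}
Then, for every $\beta$ with $\beta^\T X\approx\beta_0^\T X$, there is a matching $(\pi,c)$ such that
\[
\beta_{\pi(k)}=c_k\beta_{0k}\qquad\text{for all }k\in I.
\]
\end{theorem}

\noindent We call $\beta_0$ \emph{non-resonant} if it satisfies \eqref{nonres}. This excludes only countably many hyperplanes. For non-resonant $\beta_0$, the summands of infinite rank in two equally distributed linear forms must correspond one to one. In particular, they cannot be regrouped by convolution identities such as those in \cite[\S4.3]{BSS}.

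The main ingredient is a statement about arbitrary continuous functions. An \emph{exponential polynomial} is a finite sum $\sum_kp_k(u)e^{z_ku}$ with complex polynomials $p_k$ and $z_k\in\C$.

\begin{lemma}\label{lem:translates}
Let $f_1,\ldots,f_M$ be continuous complex functions on a half-line $(-\infty,u_0)$. There is a countable subgroup $\Lambda$ of $(\R,+)$ with the following property. Suppose that a finite sum
\[
\sum_k\lambda_kf_{j_k}(u+b_k),\qquad \lambda_k\in\C,\ b_k\in\R,
\]
equals an exponential polynomial for all sufficiently negative $u$. Then the same is true of the sum of those terms whose $b_k$ lie in any given coset of $\Lambda$.
\end{lemma}

\noindent The lemma is related to the theory of the Levi-Civita functional equation, in which a relation valid for all shifts forces a function to be an exponential polynomial \cite{AK,AS}. Here no equation is assumed, and one countable group controls every relation that happens to hold.

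\subsection{A necessary and sufficient condition}

For $s\in\{-1,1\}^d$, let $O_s=\{\beta:\ s_j\beta_j>0\text{ for all }j\}$ and
\[
\delta_s=\max_{S\subseteq\{1,\ldots,d\}}\big(|S|-r_s(S)\big).
\]
The empty set is included, so $\delta_s\geq0$. A matrix is \emph{monomial} if it has exactly one nonzero entry in each row and each column.

\begin{theorem}\label{thm:rank}
Let $X_1,\ldots,X_d$ be independent and non-degenerate, and satisfy (N). Fix $s\in\{-1,1\}^d$.
\begin{itemize}
\item[(a)] For a.e.\ $\beta_0\in O_s$, the set $\B$ is, near $\beta_0$, an analytic manifold of dimension $\delta_s$. In particular, it is uncountable if $r_s(S)<|S|$ for some $S$.
\item[(b)] If $r_s(S)\ge|S|$ for all $S$, then $\B$ is finite for a.e.\ $\beta_0\in O_s$.
\item[(c)] If $r_s(S)\ge|S|+\min\{|S|,2\}$ for all $S$, then $\cG_X$ is a finite group of monomial matrices and \eqref{orbit} holds for a.e.\ $\beta_0\in O_s$.
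\end{itemize}
\end{theorem}

\noindent By (a) and (b), weak identifiability holds for a.e.\ $\beta_0\in\R^d$ if and only if $r_s(S)\ge|S|$ for all $s$ and $S$. This is the exact replacement for the rule ``at most one Gaussian component''. Two centered Gaussian variables violate it, and so do any three Gaussian variables or two symmetric stable variables of the same index. Sets containing a component of infinite rank impose no restriction.

Part (c) applies if all components have infinite rank, and it still applies if one Gaussian component with nonzero mean is added. For instance, Gamma variables with distinct shapes and one such Gaussian variable give strong identifiability for a.e.\ $\beta_0$. For this family, \cite[Theorem 5]{BSS} covers every $\beta_0$ but requires all subset sums of the shapes to be distinct.

\medskip
\noindent\emph{Examples.}
\begin{itemize}
\item[1.] (\emph{A surplus of one does not suffice in (c).}) Let
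\[
\psi_1(t)=-|t|+2it-t^2/2,\qquad \psi_2(t)=-2|t|-it-t^2/2.
\]
Both laws are convolutions of a Cauchy and a Gaussian law. For $s=(1,1)$, each has rank two and the pair has rank three. The law of $\beta^\T X$ is determined by $|\beta_1|+2|\beta_2|$, $2\beta_1-\beta_2$ and $\beta_1^2+\beta_2^2$, and it determines these numbers. The last two show that $\cG_X$ can contain only the identity and the reflection fixing $(2,-1)^\T$, and the first excludes the reflection. Nevertheless, for $\beta_0=(x,y)^\T$ with $4y>3x>0$, the set $\B$ also contains $\frac15(3x-4y,\,-4x-3y)^\T$.

\item[2.] (\emph{Condition (N) cannot be dropped.}) Let $\Phi_1(t)=(1-|t|)_+$. Let $\Phi_2=\Phi_3$ equal $e^{-|t|}$ for $|t|\le1$ and $1/(e|t|)$ otherwise. These are characteristic functions by P\'olya's criterion, and all three have infinite rank. On the open set $\{0<\beta_2,\beta_3<\beta_1\}$, the law of $\beta^\T X$ depends only on $\beta_1$ and $\beta_2+\beta_3$.
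\end{itemize}

\subsection{Identifiability up to permutations and signs}

We turn to the conjecture of \cite{BSS}. Its conclusion can fail for special coefficients. For laws of finite rank it can also fail on a set of positive measure.

\medskip
\noindent\emph{Examples.}
\begin{itemize}
\item[3.] (\emph{Resonance.}) Let $R_1,R_2,R_3$ be independent uniform signs, and put $X_1=R_1$ and $X_2=(R_2+2R_3)/\sqrt5$. Then
\[
4X_1+\sqrt5X_2\eqd X_1+2\sqrt5X_2 .
\]
Both sides take eight values, so the representation is minimal.

\item[4.] (\emph{Finite rank.}) For small $\eta>0$, the function
\begin{equation}\label{linnik}
\chi_\eta(t)=\exp\{-t^2/2+\eta(|t|^3-t^4)\}
\end{equation}
is the characteristic function of a non-Gaussian law with unit variance and rank three. Constructions of this type go back to Linnik \cite{Lin}, and a verification is given in the appendix. For four i.i.d.\ copies, $\B$ contains a curve for a.e.\ $\beta_0$, by Theorem~\ref{thm:rank}(a). The sums $\sum_j\beta_j^2$ and $\sum_j\beta_j^4$ are constant on $\B$, and a vector with a zero entry satisfies $(\sum_j\beta_j^2)^2\le3\sum_j\beta_j^4$. Hence every $\beta_0$ near $(1,1,1,1)^\T$ is minimal.
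\end{itemize}

\noindent When these two obstacles are removed, exactly one remains.

\begin{theorem}\label{thm:conj}
Let $X_1,\ldots,X_d$ be independent, have unit variance and satisfy (N). Suppose that at most one is Gaussian and that all non-Gaussian components have infinite rank. Consider the following property.
\begin{itemize}
\item[(T)] One component is $\mathcal N(0,1)$, and two others satisfy $X_k\eqd cX_j+\sqrt{1-c^2}\,\xi$ for some $0<|c|<1$, where $\xi\sim\mathcal N(0,1)$ is independent of $X_j$.
\end{itemize}
If (T) fails, then for a.e.\ $\beta_0$ the identity \eqref{orbit} holds and every element of $\B$ is a signed permutation of $\beta_0$. If (T) holds, there is a set of positive measure of minimal vectors $\beta_0$ for which $\B$ contains a vector that is not a signed permutation of $\beta_0$.
\end{theorem}

\noindent The rank assumption is automatic for covariates with all moments, by Lemma~\ref{lem:inf}. The positive statement does not assume minimality. The negative statement also shows that components of rank one cannot be admitted in Theorem~\ref{thm:rank}(c).

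\subsection{Dependent covariates and the connection to ICA}

Identifiability in ICA rests on a theorem of Kagan, Linnik and Rao \cite[Chapter 10]{KLR}; see \cite{EK,WS,For} for later accounts and extensions. With at least two observed mixtures and pairwise non-proportional columns, it matches the non-Gaussian sources of two representations, up to scale and polynomial terms in their log-characteristic functions near zero. With one mixture all columns are proportional, and that theorem does not apply. In Theorem~\ref{thm:match}, non-resonance takes the place of non-proportionality, and $\cE$ takes the place of the polynomials.

Because the exceptional set in Theorem~\ref{thm:match} consists of hyperplanes of a known form, the theorem can be restricted to linear subspaces of coefficients. This allows us to treat
\begin{equation}\label{factor}
X=AZ+W,
\end{equation}
where $A$ is a $d\times m$ matrix with columns $a_1,\ldots,a_m$, the vector $Z$ has independent components, and $W$ is Gaussian and independent of $Z$. The mean and covariance of $W$ are arbitrary and may be zero. Linear structural equation models with latent confounders have this form \cite{HSKP}.

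Let $\cG^*$ be the set of $d\times d$ matrices $G$ for which there are a permutation $\pi$ and nonzero numbers $c_k$ with
\[
Ga_{\pi(k)}=c_ka_k\quad\text{and}\quad Z_k\approx c_kZ_{\pi(k)},\qquad k=1,\ldots,m.
\]

\begin{theorem}\label{thm:factor}
In \eqref{factor}, let $A$ have rank $d$ and pairwise linearly independent columns. Let every $Z_k$ have infinite rank and satisfy (N). Then $\cG^*$ is a finite group. For every $\beta_0$ outside a countable union of hyperplanes,
\[
\B\subseteq\{\beta:\ \beta^\T X\approx\beta_0^\T X\}=\{G^\T\beta_0:\ G\in\cG^*\}.
\]
If the $Z_k$ also have moments of all orders, then \eqref{orbit} holds for a.e.\ $\beta_0$.
\end{theorem}

\noindent The number of sources may be arbitrarily large compared with $d$. If only scalar matrices permute the lines $\R a_k$, then $\cG^*\subseteq\{\pm\mathrm{Id}\}$, even for identically distributed sources.

The displayed conclusion also covers noise that is only known to have finite rank, such as stable noise with unknown index, skewness, scale and location. Indeed, if $\epsilon$ and $\epsilon'$ have finite rank and are independent of $X$, then $\beta^\T X+\epsilon'\eqd\beta_0^\T X+\epsilon$ implies $\beta^\T X\approx\beta_0^\T X$.

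\section{Discussion}

For independent non-degenerate covariates satisfying (N), a dimension count decides generic weak identifiability, and a slightly stronger count gives uniqueness up to symmetry. Moments enter only as one way of checking that a law has infinite rank.

Several questions remain open. First, Theorem~\ref{thm:rank} gives finiteness between the thresholds in (b) and (c), but does not describe the solutions there. Example 1 and Theorem~\ref{thm:conj} show that they need not come from symmetries. Second, the construction of $\Gamma$ is not effective, and we do not know whether finitely many hyperplanes always suffice in Theorem~\ref{thm:match}. Finally, our results concern identifiability only. It would be useful to know how the accuracy of estimation deteriorates as $\beta_0$ approaches a resonance.

\section*{Appendix: Proofs}

We begin with standard facts. A continuous function $g$ on $\R$ whose translates span a finite-dimensional space is an exponential polynomial \cite{AK}. Write $g(u)=\sum_kp_k(u)e^{z_ku}$ with distinct $z_k$ and nonzero $p_k$. The complex span of its translates then has the basis $u^ne^{z_ku}$, $0\le n\le\deg p_k$. Each basis function therefore inherits every property of $g$ that is preserved by translations and linear combinations. With $t=e^u$, this gives the following.
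\begin{itemize}
\item[(E1)] If $g(u)\to0$ as $u\to-\infty$, then $\operatorname{Re}z_k>0$ for all $k$. Hence $U$ has finite rank if and only if $\Phi_U=e^\ell$ with $\ell\in\cE$.
\item[(E2)] If $\ell\in\cE$ and $\ell(t)=O(\log t)$ as $t\to\infty$, then $\ell=0$.
\item[(E3)] If $\ell\in\cE$ is infinitely differentiable near zero, then it is a polynomial.
\end{itemize}
For (E3), note that $t^z(\log t)^n$ is smooth up to zero only if $n=0$ and $z$ is a nonnegative integer. So $\ell$ is a polynomial on each half-line, and the two polynomials have the same derivatives at zero.

Under (N), any finite product of dilates of the $\Phi_j$ is nonzero on a dense open set. Such products can therefore be cancelled from identities between continuous functions. We also use that $e^\ell=e^{\ell'}$ implies $\ell=\ell'$ for continuous functions on $\R$ that vanish at zero.

\subsubsection*{Proof of Lemma \ref{lem:inf}}

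Suppose that $\Phi_U=e^\psi$ with $\psi\in\cE$. Then $h=\operatorname{Re}\psi$ belongs to $\cE$ and $h\le0$. Also $h\neq0$, since $U$ is non-degenerate.

In case (i), $\psi$ is a polynomial by (E3). Marcinkiewicz \cite{Mar} proved that the exponential of a polynomial is a characteristic function only for Gaussian or degenerate laws, so this is a contradiction. In case (ii), $h(t)=O(\log t)$, contrary to (E2).

In case (iii), (E2) gives $T_n\to\infty$ with $\lambda_n=\max_{1\le t\le2}|h(T_nt)|\to\infty$. The functions $h(T_n\cdot)/\lambda_n$ lie in a finite-dimensional space of analytic functions on $[1,2]$. Along a subsequence they converge uniformly to a nonzero analytic function, which is negative almost everywhere. Along this subsequence, $\int_1^2|\Phi_U(T_nt)|^2\,dt\to0$. By Wiener's theorem, the limit equals the sum of the squared masses of the atoms of $U$, a contradiction.

In case (iv), $\Phi_U(t)$ is a constant multiple of $|t|^{\nu/2}K_{\nu/2}(\sqrt\nu|t|)$, where $K_{\nu/2}$ is the modified Bessel function. Hence $\psi(t)+\sqrt\nu|t|=\frac{\nu-1}{2}\log t+O(1)$ as $t\to\infty$. For $\nu\ne1$ this contradicts (E2). \qed

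\subsubsection*{Proof of Lemma \ref{lem:translates}}

We show that the minimal relations among translates, suitably normalized, are isolated and hence countable. Deducing countability from isolated solutions is a device also used for exponential algebraic closure; see \cite{Kir}.

Identify two Schwartz distributions, each defined on a left half-line, if they agree on some left half-line. These germs form a module $\mathcal D$ over $\C[D]$, where $D=d/du$. The translations $T_bf=f(\cdot+b)$ act on $\mathcal D$ and commute with $D$. Consider the natural map from $\mathcal D$ to the $\C(D)$-vector space $\C(D)\otimes_{\C[D]}\mathcal D$. Its kernel consists of the germs annihilated by a nonzero polynomial in $D$. These are exactly the germs of exponential polynomials.

Let $v(j,b)$ be the image of $T_bf_j$. For distinct pairs $(j_1,b_1),\ldots,(j_n,b_n)$, the vectors $v(j_k,b_k)$ are linearly dependent over $\C(D)$ if and only if
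\begin{equation}\label{relation}
\sum_{k=1}^np_k(D)T_{b_k}f_{j_k}=0\quad\text{in }\mathcal D
\end{equation}
for some polynomials $p_k$ that are not all zero. Call the list of pairs a \emph{circuit} if it is dependent and no proper sublist is dependent. Adding a common constant to the $b_k$ takes circuits to circuits.

\emph{Step 1: there are countably many circuits with $b_1=0$.} For a circuit, every nonzero solution $p=(p_1,\ldots,p_n)$ of \eqref{relation} has all entries nonzero. For each circuit with $b_1=0$, choose a solution in which $p_1$ is monic and has the least possible degree. Then
\begin{equation}\label{minimal}
\text{every solution $q$ of \eqref{relation} with $\deg q_1<\deg p_1$ is zero,}
\end{equation}
where $\deg0=-\infty$. Choose also an integer $N$ such that $b_k<N+u_0$ for all $k$ and \eqref{relation} holds on $(-\infty,-N)$.

The data $n$, $(j_k)$, $(\deg p_k)$ and $N$ have countably many possible values. Fix them. Let $\mathcal Z$ be the set of chosen points $(p,b)$ with these data, regarded as a subset of a Euclidean space. It suffices to show that each point of $\mathcal Z$ is isolated in $\mathcal Z$.

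Suppose that a sequence in $\mathcal Z\setminus\{(p,b)\}$ converges to $(p,b)\in\mathcal Z$. Along a subsequence, the normalized differences converge to a unit vector $(\dot p,\dot b)$. The normalizations give
\[
\dot b_1=0,\qquad \deg\dot p_1<\deg p_1,\qquad \deg\dot p_k\le\deg p_k\quad\text{for all }k.
\]
Pair the left side of \eqref{relation} with a test function supported in $(-\infty,-N)$. The result is a smooth function of the parameters near $(p,b)$, and it vanishes on $\mathcal Z$. Its derivative in the direction $(\dot p,\dot b)$ is therefore zero. Since the test function is arbitrary, the polynomials
\[
q_k(D)=\dot p_k(D)+\dot b_k\,D\,p_k(D)
\]
solve \eqref{relation}. Now $q_1=\dot p_1$, so \eqref{minimal} gives $q_k=0$ for all $k$. The coefficient of degree $\deg p_k+1$ in $q_k$ shows that $\dot b_k=0$, and then $\dot p_k=0$. This is impossible for a unit vector.

\emph{Step 2: splitting.} Let $\Lambda$ be the group generated by all differences $b_k-b_l$ occurring in circuits. It is countable by Step 1, and the shifts in each circuit lie in a single coset of $\Lambda$.

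For a coset $C$, let $\mathcal W_C$ be the span of $\{v(j,b):\ 1\le j\le M,\ b\in C\}$, and choose a basis of $\mathcal W_C$ from these generators. A linear dependence in the union of the bases would contain a circuit. That circuit would lie within one basis, which is impossible. Thus the sum of the spaces $\mathcal W_C$ is direct.

The hypothesis of the lemma says that $\sum_k\lambda_kv(j_k,b_k)=0$. Hence the part belonging to each coset is zero, which is the assertion. \qed

\subsubsection*{Proof of Theorem \ref{thm:match}}

Lemma~\ref{lem:translates} controls characteristic functions near the origin. We first extend this control to the whole line.

\begin{lemma}\label{lem:split}
Let $\Phi_1,\ldots,\Phi_d$ be characteristic functions that vanish on no interval. There is a countable multiplicative group $\Gamma\subset\R\setminus\{0\}$ with the following property. Let $a_k\neq0$ and $n_k\in\mathbb Z$, and suppose that a finite product
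\[
\prod_k\Phi_{j_k}(a_kt)^{n_k}
\]
equals $e^{\ell(t)}$ on a dense open set, for some $\ell\in\cE$. Then the same is true, with a possibly different $\ell$, of the product of those factors whose $a_k$ lie in any given coset of $\Gamma$.
\end{lemma}

\begin{proof}
Each product $H$ of this kind is continuous and nonzero on a dense open set containing zero. All identities below are understood on such sets. We have $H(0)=1$ and $H(-t)=\overline{H(t)}$.

Call $H$ \emph{locally exponential} if $H=e^{\ell_H}$ near zero for some $\ell_H\in\cE$. This $\ell_H$ is unique, by analyticity on the two half-lines. By (E1), $H$ is locally exponential exactly when $\log H(e^u)$ is an exponential polynomial for all sufficiently negative $u$. For such $H$, put
\[
\rho(H)=\sup\{R>0:\ H=e^{\ell_H}\text{ on }(-R,R)\}\in(0,\infty].
\]
Then $\rho(H(a\,\cdot))=\rho(H)/|a|$.

Apply Lemma~\ref{lem:translates} to the $2d$ functions $\log\Phi_j(\pm e^u)$, and put $\Gamma_0=\{\pm e^b:\ b\in\Lambda\}$. Given a countable group $\Gamma_n$, there are countably many products $H$ with all $a_k\in\Gamma_n$. Let $\Gamma_{n+1}$ be generated by $\Gamma_n$ and the finite values $\rho(H)$ of the locally exponential ones. Put $\Gamma=\bigcup_n\Gamma_n$.

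Now let $H=e^\ell$ be as in the statement. Write $H=\prod_CH_C$, grouping the factors by cosets $C$ of $\Gamma$. Each $C$ is a union of cosets of $\Gamma_0$, so each $H_C$ is locally exponential by Lemma~\ref{lem:translates}. Moreover, $\sum_C\ell_{H_C}=\ell$ near zero, and hence everywhere. Consequently
\begin{equation}\label{one}
\prod_CH_C\,e^{-\ell_{H_C}}=1 .
\end{equation}
If $C=a\Gamma$ and $\rho(H_C)$ is finite, then $\rho(H_C)\in a^{-1}\Gamma$ by construction. The finite values among the $\rho(H_C)$ are therefore distinct.

Suppose that there is such a value, and let $\rho(H_{C_0})$ be the smallest. All factors in \eqref{one} with $C\neq C_0$ equal one on an interval $(-R,R)$ with $R>\rho(H_{C_0})$. Then so does the factor with $C=C_0$, contrary to the definition of $\rho(H_{C_0})$. Thus $\rho(H_C)=\infty$ for every $C$.
\end{proof}

Take $\Gamma$ from Lemma~\ref{lem:split}, applied to the distinct laws among the components. Let $\beta_0$ be non-resonant and $\beta^\T X\approx\beta_0^\T X$. Absorbing the components of finite rank into the exponential, we obtain
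\[
\prod_{j\in I,\ \beta_j\ne0}\Phi_j(\beta_jt)\ \prod_{k\in I}\Phi_k(\beta_{0k}t)^{-1}=e^{\ell(t)}
\]
on a dense open set, with $\ell\in\cE$.

The $|I|$ cosets $\beta_{0k}\Gamma$ are distinct. If one of them contained no $\beta_j$ with $j\in I$, then Lemma~\ref{lem:split} would show that the corresponding $X_k$ has finite rank. So each contains at least one $\beta_j$. There are only $|I|$ indices $j$, so each coset $\beta_{0k}\Gamma$ contains $\beta_j$ for exactly one $j=\pi(k)$, and $\pi$ is a permutation of $I$. Lemma~\ref{lem:split} now gives $\beta_{\pi(k)}X_{\pi(k)}\approx\beta_{0k}X_k$. Thus $\pi$ and $c_k=\beta_{\pi(k)}/\beta_{0k}$ form a matching.

To see that there are finitely many matchings, it suffices to show that $X_k\approx cX_j$ determines $|c|$ when $j,k\in I$. Two different values of $|c|$ would give $X_j\approx\theta X_j$ with $0<|\theta|<1$, that is, $\Phi_j(t)=\Phi_j(\theta t)e^{\ell(t)}$ for some $\ell\in\cE$. Iteration gives
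\[
\Phi_j(t)=\exp\sum_{n\ge0}\ell(\theta^nt).
\]
For $t>0$, the terms of the series are combinations of a fixed finite set of functions $t^z(\log t)^l$ with $\operatorname{Re}z>0$, and their coefficients decay geometrically in $n$. The sum therefore belongs to $\cE$. This contradicts $j\in I$. \qed

\subsubsection*{Proof of Theorem \ref{thm:rank}}

\emph{Reduction to finite dimensions.} Let $F=\{1,\ldots,d\}\setminus I$ and $q=|F|$. Each matching has unique \emph{remainders} $\ell_k\in\cE$, defined by
\begin{equation}\label{remainder}
\Phi_k(t)=\Phi_{\pi(k)}(c_kt)\,e^{\ell_k(t)},\qquad k\in I.
\end{equation}
Let $V\subset\cE$ be the real span of the dilates, with either sign, of the $\psi_j$ for $j\in F$ and of all remainders. This space is finite-dimensional. On $V$, write $D=t\,d/dt$, so that $\ell(e^b\cdot)=e^{bD}\ell$. The operator $D$ is invertible: $D\ell=0$ makes $\ell$ constant on each half-line, and hence zero.

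Define the continuous map
\[
P:\R^F\to V,\qquad P(x)=\sum_{j\in F}\psi_j(x_j\,\cdot).
\]
It is analytic on each set of vectors with a given sign pattern in $\{-,0,+\}^F$. Let $\beta_0$ be non-resonant and $\beta\in\B$. By Theorem~\ref{thm:match}, the sub-vector $\beta_I$ is given by one of finitely many matchings. Cancelling the matched factors yields
\begin{equation}\label{reduced}
P(\beta_F)=P(\beta_{0F})+\sum_{k\in I}\ell_k(\beta_{0k}\,\cdot).
\end{equation}

Replacing $X_j$ by $s_jX_j$, we may assume that $s=(1,\ldots,1)$, and we drop the subscript $s$. Write $\beta_{0j}=e^{b_j}$. For $j\in F$, let $\gamma_j(u)=e^{uD}\psi_j$, and let $V_j$ be the span of this curve. Then $r(S)=\dim\sum_{j\in S}V_j$ for $S\subseteq F$.

We use Rado's theorem \cite{Rado} in its defect form; see \cite[Section 11.2]{Ox}. Given finite-dimensional subspaces $E_1,\ldots,E_n$, the largest number of linearly independent vectors that can be chosen, with at most one from each $E_j$, is
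\[
\min_{S\subseteq\{1,\ldots,n\}}\Big(\dim\sum_{j\in S}E_j+n-|S|\Big).
\]
The next lemma replaces the chosen vectors by derivatives of the curves $\gamma_j$.

\begin{lemma}\label{lem:jets}
Suppose that one can choose $m_j\geq 0$ vectors from each $V_j$, $j\in F$, so that all chosen vectors are linearly independent. Then the vectors
\[
\gamma_j^{(n)}(b_j),\qquad j\in F,\quad1\le n\le m_j,
\]
are linearly independent for all $b_F$ in an open set of full measure.
\end{lemma}

\begin{proof}
We replace the chosen vectors one block at a time. Fix $j$ with $m_j\ge1$, and let $E$ be the span of the current vectors in the other blocks. Since $D$ is invertible, the analytic curve $\gamma_j'$ spans $V_j$. Its image in $V/E$ therefore spans at least $m_j$ dimensions. Choose $m_j$ linear functionals on $V/E$ whose compositions with $\gamma_j'$ are linearly independent functions. These functions are analytic, so their Wronskian is nonzero at some $b_j$. At this point $\gamma_j',\ldots,\gamma_j^{(m_j)}$ are independent modulo $E$ and can replace the $j$th block.

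After all replacements we have one suitable $b_F$. Thus some maximal minor of the vectors in question is a nonzero analytic function of $b_F$. Its zero set is closed and has measure zero.
\end{proof}

\emph{Part (a).} Let $\beta_0$ be non-resonant. The sub-vector $\beta_I$ takes finitely many values on $\B$. Hence, near $\beta_0$, the set $\B$ coincides with
\[
\{\beta:\ \beta_I=\beta_{0I},\ P(\beta_F)=P(\beta_{0F})\}.
\]
The differential of $P$ at $\beta_{0F}$ has range $\operatorname{span}\{\gamma_j'(b_j):j\in F\}$. By Rado's theorem its rank is at most $q-\delta$. By Rado's theorem and Lemma~\ref{lem:jets}, the rank equals $q-\delta$ on an open set of full measure. The constant rank theorem proves (a).

\medskip
\emph{Part (b).} If $q=0$, the assertion follows from Theorem~\ref{thm:match}. Let $q\ge1$. Since $\delta=0$, the map $P$ is an immersion at almost every point of $(0,\infty)^F$.

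Let $K\subset\R^F$ be the closed set of points that have a zero coordinate or at which $dP$ has rank less than $q$. We use the area formula \cite[Section 3.3]{EG}. For a Borel subset $E$ of an open orthant, it states that the integral over $E$ of the $q$-dimensional Jacobian of $P$ equals the Hausdorff measure $\mathcal H^q$ of $P(E)$, counted with multiplicity. Hence the critical points in the open orthants have an $\mathcal H^q$-null image. The rest of $P(K)$ is a finite union of smooth images of manifolds of dimension less than $q$. Thus the $\sigma$-compact set $P(K)$ is $\mathcal H^q$-null.

Fix a matching and $\beta_{0I}$. The right side of \eqref{reduced} is then a fixed translate of $P(\beta_{0F})$. The Jacobian is positive almost everywhere on $(0,\infty)^F$, so the area formula shows that this right side lies in $P(K)$ only for a null set of $\beta_{0F}$. By Fubini's theorem and the finiteness of the set of matchings,
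\begin{equation}\label{regular}
\text{for a.e.\ $\beta_0$ and every matching, no solution $\beta_F$ of \eqref{reduced} lies in $K$.}
\end{equation}
For such $\beta_0$, every solution is a point at which $P$ is an immersion, and is therefore isolated.

Each fiber $P^{-1}(v)$ is closed, and it is also bounded. Indeed, its points satisfy $|\Phi_j(x_jt)|\ge|e^{v(t)}|$ for all $t$. If $|x_j|\to\infty$ along the fiber, substituting $t=\tau/x_j$ gives $|\Phi_j(\tau)|=1$ for every $\tau$, contrary to non-degeneracy. A compact set of isolated points is finite, and (b) follows.

\medskip
\emph{Part (c).} The argument compares second derivatives modulo the tangent space, in the spirit of the simultaneous diagonalization of Hessians in ICA \cite{Yer}.

Call $b\in\R^d$ \emph{good} if the following two conditions hold. First, the vectors $\gamma_j'(b_j)$, $j\in F$, are linearly independent; denote their span by $T(b)$. Second, for distinct $k,l\in F$, the vectors $\gamma_k''(b_k)$ and $\gamma_l''(b_l)$ are linearly independent modulo $T(b)$.

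List the spaces $V_j$, $j\in F$, with $V_k$ and $V_l$ appearing twice. A subfamily involving the index set $S$ has at most $|S|+\min\{|S|,2\}\le r(S)$ members. Rado's theorem and Lemma~\ref{lem:jets} therefore show that the good points form an open set of full measure.

\emph{Step 1: reduction to analytic families of solutions.} Suppose first that $q\ge1$. By \eqref{regular}, we need only consider solutions outside $K$. Fix a matching and signs $\sigma\in\{-1,1\}^F$, and write $\beta_j=\sigma_je^{y_j}$ for $j\in F$. Put
\[
\tilde\psi_j=\psi_j(\sigma_j\,\cdot),\qquad \tilde\gamma_j(u)=e^{uD}\tilde\psi_j .
\]
Equation \eqref{reduced} becomes
\begin{equation}\label{curves}
\sum_{j\in F}\tilde\gamma_j(y_j)=\sum_{k\in F}\gamma_k(b_k)+\sum_{k\in I}e^{b_kD}\ell_k .
\end{equation}
Denote its two sides by $\tilde P(y)$ and $Q(b)$.

Cover the set where $\tilde P$ is an immersion by countably many open sets $U$, each admitting a linear map $L:V\to\R^q$ such that $L\tilde P$ is an analytic diffeomorphism of $U$ onto an open set. A solution of \eqref{curves} in $U$ must equal
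\[
y(b)=(L\tilde P|_U)^{-1}\big(LQ(b)\big).
\]
This function is analytic on an open subset of $\R^d$. Cover the good points of that subset by countably many open boxes contained in it and consisting of good points. On each box, the analytic function $\tilde P(y(b))-Q(b)$ vanishes either identically or only on a null set. We discard all these null sets. It remains to consider a box $B$ on which \eqref{curves} holds identically with $y=y(b)$.

\emph{Step 2: the Jacobian is monomial.} Let $J_{jk}=\partial y_j/\partial b_k$ for $j,k\in F$. Differentiating \eqref{curves} gives
\begin{equation}\label{first}
\gamma_k'(b_k)=\sum_{j\in F}J_{jk}\,\tilde\gamma_j'(y_j),\qquad k\in F.
\end{equation}
Hence $J$ is invertible and the vectors $\tilde\gamma_j'(y_j)$ span $T(b)$. Let $n_k$ and $\tilde n_j$ be the classes of $\gamma_k''(b_k)$ and $\tilde\gamma_j''(y_j)$ in $V/T(b)$. Differentiate \eqref{first} in $b_l$, $l\in F$, and reduce modulo $T(b)$:
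\[
\mathbf 1_{\{k=l\}}\,n_k=\sum_{j\in F}J_{jk}J_{jl}\,\tilde n_j .
\]
Multiplying by $(J^{-1})_{lh}$ and summing over $l$ gives
\[
(J^{-1})_{kh}\,n_k=J_{hk}\,\tilde n_h,\qquad h,k\in F.
\]
If column $h$ of $J^{-1}$ had two nonzero entries, two of the $n_k$ would be multiples of $\tilde n_h$. This is impossible at a good point. So $J^{-1}$ is monomial, and hence so is $J$. By continuity, its pattern of nonzero entries is constant on $B$. Extend $\pi$ to $F$ by requiring $J_{\pi(k)k}\ne0$.

\emph{Step 3: the solution comes from a symmetry.} Fix $k\in F$ and put $j=\pi(k)$. Since $D$ is invertible, \eqref{first} reads
\begin{equation}\label{scale}
e^{(b_k-y_j(b))D}\psi_k=J_{jk}(b)\,\tilde\psi_j,\qquad b\in B.
\end{equation}
Suppose that $b_k-y_j(b)$ is not constant on $B$. Then $e^{uD}\psi_k\in\R\tilde\psi_j$ for all $u$ in an interval, and hence for all $u$ by analyticity. This contradicts $r(\{k\})\ge2$.

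Thus $y_j=b_k+u_k$ for a constant $u_k$, and $J_{jk}=1$. With $c_k=\sigma_je^{u_k}$, equation \eqref{scale} gives
\begin{equation}\label{exact}
X_k\eqd c_kX_{\pi(k)},\qquad \beta_{\pi(k)}=c_k\beta_{0k}.
\end{equation}
The sums over $F$ in \eqref{curves} now cancel, which leaves
\[
\sum_{k\in I}e^{b_kD}\ell_k=0\qquad\text{on }B.
\]
If $q=0$, this equation is \eqref{reduced} itself, and by analyticity it holds either on a null set, which we discard, or identically. In both cases, differentiation in $b_k$ gives $\ell_k=0$. So \eqref{exact} holds for $k\in I$ as well.

Define the monomial matrix $G$ by $(Gx)_k=c_kx_{\pi(k)}$. Then $GX\eqd X$ by independence, and $\beta=G^\T\beta_0$. This proves \eqref{orbit} for a.e.\ $\beta_0$ in the orthant, using only monomial elements of $\cG_X$.

There are finitely many such elements, since $X_k\eqd cX_j$ determines $|c|$ for non-degenerate variables. Any $G'\in\cG_X$ therefore satisfies $(G')^\T\beta_0=G^\T\beta_0$, with one fixed monomial $G$, on a set of positive measure. Hence $G'=G$. \qed

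\subsubsection*{Proof of Theorem \ref{thm:iid}}

Part (a) is Theorem~\ref{thm:match}, because the last paragraph of its proof shows that $X_1\approx cX_1$ forces $|c|=1$.

For (b), we have $r_s(S)\ge r$ for all $s$ and all nonempty $S$. If $2\le d\le r-2$, Theorem~\ref{thm:rank}(c) applies in every orthant, and the monomial symmetries of an i.i.d.\ non-degenerate vector are signed permutations. If $d>r$, Theorem~\ref{thm:rank}(a) applies in the positive orthant with $\delta_s=d-r>0$. \qed

\subsubsection*{Proof of Theorem \ref{thm:conj}}

If no component is $\mathcal N(0,1)$, then Theorem~\ref{thm:rank}(c) applies in every orthant. The variances equal one, so the monomial symmetries are signed permutations.

Now let $X_d\sim\mathcal N(0,1)$, so that $I=\{1,\ldots,d-1\}$. For non-resonant $\beta_0$, equation \eqref{reduced} becomes
\begin{equation}\label{gauss}
\sum_{k<d}\ell_k(\beta_{0k}t)=(\beta_{0d}^2-\beta_d^2)\,t^2/2 .
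\end{equation}
Suppose that, for a given matching, the left side belongs to $\R t^2$ for a set of $\beta_0$ of positive measure. By analyticity it does so on a whole orthant. Differentiating in $\log|\beta_{0k}|$ shows that $D\ell_k\in\R t^2$. Since $D$ is invertible and preserves $\R t^2$, we get $\ell_k\in\R t^2$. Comparing variances in \eqref{remainder} gives $\ell_k(t)=-(1-c_k^2)t^2/2$.

Thus, for a.e.\ $\beta_0$, every $\beta\in\B$ comes from a matching with
\begin{equation}\label{twins}
\Phi_k(t)=\Phi_{\pi(k)}(c_kt)\,e^{-(1-c_k^2)t^2/2}\quad(k<d),\qquad
\beta_d^2=\beta_{0d}^2+\sum_{k<d}(1-c_k^2)\beta_{0k}^2 .
\end{equation}
In particular, a.e.\ $\beta_0$ is minimal. Indeed, $\beta_{\pi(k)}=c_k\beta_{0k}\neq0$, and each of the finitely many expressions for $\beta_d^2$ vanishes only on a null set.

If $|c_k|\ne1$ in \eqref{twins}, then $\pi(k)\neq k$ by the last paragraph of the proof of Theorem~\ref{thm:match}. In that case (T) holds, with $c=c_k$ if $|c_k|<1$, and with $c=1/c_k$ and the two indices exchanged if $|c_k|>1$. So if (T) fails, then $|c_k|=1$ and $X_k\eqd c_kX_{\pi(k)}$ for all $k<d$, and $\beta_d=\pm\beta_{0d}$. This proves the first assertion.

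If (T) holds, relabel so that $X_2\eqd cX_1+\sqrt{1-c^2}\,\xi$. Define $\beta$ by
\[
\beta_1=c\beta_{02},\qquad \beta_2=\beta_{01}/c,\qquad
\beta_d^2=\beta_{0d}^2+(1-c^2)\big(\beta_{02}^2-\beta_{01}^2/c^2\big),
\]
leaving the other entries unchanged. This is possible for all $\beta_0$ in a nonempty open set, and multiplying characteristic functions shows that $\beta\in\B$. For a.e.\ such $\beta_0$, the number $|\beta_1|=|c\beta_{02}|$ differs from every $|\beta_{0j}|$. \qed

\subsubsection*{Proof of Theorem \ref{thm:factor}}

The columns of $A$ span $\R^d$. Hence each of the finitely many matchings of $Z$ yields at most one element of $\cG^*$, and this element is invertible. The set $\cG^*$ contains the identity and is closed under multiplication, so it is a finite group.

We have $\beta^\T X\approx(A^\T\beta)^\T Z$. Let $\Gamma$ be the group of Theorem~\ref{thm:match} for $Z$. The vector $A^\T\beta_0$ is non-resonant unless $\beta_0$ is orthogonal to some $a_k$, or to some $a_j-\gamma a_k$ with $j\ne k$ and $\gamma\in\Gamma$. These countably many vectors are all nonzero. Outside the corresponding hyperplanes, $\beta^\T X\approx\beta_0^\T X$ implies
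\begin{equation}\label{linear}
a_{\pi(k)}^\T\beta=c_k\,a_k^\T\beta_0,\qquad k=1,\ldots,m,
\end{equation}
for some matching.

For each matching, the vectors $\beta_0$ for which \eqref{linear} is solvable form a linear subspace. If the subspace is proper, we exclude a hyperplane containing it. Otherwise the unique solution is $\beta=G^\T\beta_0$ for a fixed matrix $G$. This matrix satisfies $Ga_{\pi(k)}=c_ka_k$, so $G\in\cG^*$. Conversely, if $G\in\cG^*$, then $\beta=G^\T\beta_0$ satisfies \eqref{linear}, and hence $\beta^\T X\approx\beta_0^\T X$.

Finally, suppose that the $Z_k$ have all moments. The remainders in \eqref{remainder} are then smooth near zero, so they are polynomials by (E3). For each $G\in\cG^*$ it follows that
\[
\Phi_X(x)=\Phi_X(G^\T x)\,e^{R_G(x)},\qquad x\in\R^d,
\]
where $R_G$ is a polynomial with $R_G(0)=0$. If $R_G=0$, then $G\in\cG_X$. If $R_G\neq0$ and $G^\T\beta_0\in\B$, cancellation gives $R_G(t\beta_0)=0$ for all $t$. Then $\beta_0$ lies in the zero set of $R_G$, which has measure zero. This proves \eqref{orbit} for a.e.\ $\beta_0$. \qed

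\subsubsection*{Verification of Example 4}

For $0<\eta\le1$ and $t\ge0$, put
\[
h_\eta(t)=\frac{\chi_\eta(t)-\chi_0(t)}{\eta}=(t^3-t^4)\int_0^1\chi_{v\eta}(t)\,dv .
\]
Since $t^3-t^4\le1$, each derivative of $h_\eta$ on $[0,\infty)$ is bounded by a polynomial times $e^{-t^2/2}$, uniformly in $\eta$. Also $h_\eta'(0)=0$ and $h_\eta'''(0)=6$. Five integrations by parts give
\[
w_\eta(x):=\int_0^\infty h_\eta(t)\cos(tx)\,dt=6x^{-4}+O(|x|^{-5}),
\]
uniformly in $\eta$. So the functions $w_\eta$ are uniformly bounded, and they are positive outside an interval that does not depend on $\eta$.

The inverse Fourier transform of $\chi_\eta$ is $(2\pi)^{-1/2}e^{-x^2/2}+\eta w_\eta(x)/\pi$. It is integrable, and for small $\eta$ it is positive everywhere. Hence \eqref{linnik} is a characteristic function. Its variance is one because $\chi_\eta'(0)=0$ and $\chi_\eta''(0)=-1$. The dilates of its logarithm span the space generated by $t^2$, $|t|^3$ and $t^4$, so its rank is three. \qed

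\end{document}
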